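# Instance-Optimal Fixed-Budget Exploration in Multinomial Logit Bandits with Slack Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

The fixed-budget algorithm of Fang for the Multinomial Logit bandit (MNL-bandit) first finds the items with the top $K$ advantage scores and then decides how many of these scores are positive. We ask what the second task costs by itself. It is the entire problem when the optimal assortment does not fill the capacity, or when there is no capacity constraint. For these instances we determine the best error exponent up to a universal constant, provided it is below a cap set by the largest preference parameter. A single algorithm attains it, and is therefore within a constant factor of every consistent algorithm, including one tuned to the instance. Our algorithm offers randomized assortments. Algorithms that offer only singletons, or only revenue-ordered assortments, can lose a factor of order $K$.

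## 1 Introduction

In the MNL-bandit problem [Rusmevichientong *et al.*, 2010; Agrawal *et al.*, 2019], a seller repeatedly offers at most $K$ out of $N$ items and observes which one, if any, is bought. The rewards of the items are known and the buyers' preferences are not. In the fixed-budget setting, the seller must name the revenue-maximizing assortment after $T$ offers.

The optimal assortment consists of the items whose advantage scores are both among the top $K$ and positive. Accordingly, [Fang, 2022] uses two phases, Top-K-EST and Positive-EST, each of which offers singletons. The error exponent stated for either phase is divided by a factor of order $K^2\log N$. Some loss is expected in the first phase, since it contains best-arm identification. The second phase is different: it compares known rewards with one unknown number, the optimal revenue. We ask:

*What is the best error exponent for the positivity phase on a given instance, and can one algorithm attain it on all instances?*

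The difficulty is that the most informative offer depends on the unknown preferences. If the items are unpopular, a small assortment rarely sells anything. If they are popular, a large assortment rarely produces the no-purchase outcome against which all preferences are measured. Estimating the preferences first does not immediately help, because errors in that estimate also enter the exponent.

We show that one sampling rule suits all preferences. To compare the optimal revenue with a level $t$, it offers an item of reward $r_i>t$ with probability $1-t/r_i$, and always offers again the item that has just been sold. Our contributions are as follows:

- We propose FB-MNL-SIZE, which finds the size of the optimal assortment with error probability at most $22K^3e^{-T\Gamma/1408}$, for an explicit instance-dependent rate $\Gamma$ (Theorem 1). When capacity is slack, the size determines the assortment. The exponent then improves on that of [Fang, 2022] by a factor $\Omega(K^2\log N)$.
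- We prove that no consistent algorithm has an exponent above $7\Gamma$ on any instance with $\Gamma<(1-\max_i v_i)^2/20$, where the $v_i$ are the preference parameters (Theorem 2). Hence our algorithm is instance-optimal up to a factor independent of $N$, $K$ and the rewards (Corollary 1).
- We show that neither singletons nor revenue-ordered assortments suffice (Theorem 3). We also show that no algorithm has the same guarantee on instances that fill the capacity (Theorem 4).

## 2 Related Work

Pure exploration in MNL-bandits was studied with fixed confidence by [Karpov and Zhang, 2020; Yang, 2021], and with linear utilities by [Lee and Oh, 2026]. The closest work is [Fang, 2022], which gives a gap-dependent fixed-budget bound and leaves problem-dependent lower bounds open. The reduction of [Balagopalan *et al.*, 2026] converts fixed-confidence algorithms into fixed-budget ones, but its guarantee has a factor $\log T$ in the denominator of the exponent. For the uncapacitated model, [Chen *et al.*, 2018] minimize regret by a one-dimensional search over revenue-ordered assortments. We use the same one-dimensional structure with different offers. [Ahmadnejadsaein *et al.*, 2026] study how to choose an experimental assortment so that the final assortment has high revenue.

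For best-arm identification, the known results on uniformly optimal exponents are mostly negative. Every algorithm loses a factor logarithmic in the number of arms on some instance [Carpentier and Locatelli, 2016; Degenne, 2023; Goldberger, 2026]. Thresholding avoids this loss [Locatelli *et al.*, 2016], and monotone thresholding is solved by noisy binary search [Cheshire *et al.*, 2021]. In those problems each comparison has its own arm. Here the main task is to choose among exponentially many experiments for the same comparison.

We borrow three tools. Epochs that end with a no-purchase come from [Agrawal *et al.*, 2019]. Keeping the selected item and redrawing the others is a Gibbs step, as in data augmentation [Tanner and Wong, 1987] and particle Gibbs sampling [Andrieu *et al.*, 2010]. Our search uses the weighted-median method for questions with erroneous answers [Horstein, 1963; Rivest *et al.*, 1980].

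## 3 Problem Setting and Preliminaries

The seller knows $2\le K\le N$ and the rewards $1\ge r_1\ge\dots\ge r_N\ge0$, where $r_1>0$. The preference vector $\mathbf v\in(0,1]^N$ is unknown. Write $v(S)=\sum_{i\in S}v_i$, and let $0$ denote no purchase, with $v_0=1$ and $r_0=0$. An offer $S\subseteq[N]$ with $|S|\le K$ has choice probabilities and expected revenue

$$P_S^{\mathbf v}(i)=\frac{v_i}{1+v(S)}\quad(i\in S\cup\{0\}),\qquad R(S,\mathbf v)=\sum_{i\in S}r_iP_S^{\mathbf v}(i).$$

We call $\mathbf v$ an *instance* if the optimal assortment $S_{\mathbf v}$ is unique. Its revenue is $\theta_{\mathbf v}$, its size is $k_{\mathbf v}\ge1$, and the advantage scores are $\eta_i=(r_i-\theta_{\mathbf v})v_i$. An instance is *slack* if $k_{\mathbf v}<K$ or $K=N$, and *full* otherwise.

Let $e_T(\mathbf v)$ be the probability that an algorithm $\mathcal A$ with budget $T$ fails to return $S_{\mathbf v}$. Its *exponent* is

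$$\mathcal E(\mathcal A,\mathbf v)=\liminf_{T\to\infty}\frac1T\ln\frac1{e_T(\mathbf v)}.$$

The algorithm is *consistent* if $e_T(\mathbf v)\to0$ on every instance. For example, one may offer all singletons equally often and return the empirical optimum. A consistent algorithm may be adaptive, and it may be designed to favor one particular instance.

We use the functions

$$d(a,b)=a\ln\frac ab-a+b,\qquad g(z)=d(1,e^{-z})=e^{-z}-1+z.$$

Since $\partial_a^2d=1/a$, Taylor's theorem gives

$$(a-b)^2\le2\max\{a,b\}\,d(a,b).\tag{1}$$

## 4 Algorithmic Framework

We first observe that the positivity task can be done before any top-$K$ estimation. Define

$$\mu_{\mathbf v}(t)=\sum_i(r_i-t)_+v_i.$$

The next lemma is a form of the classical optimality of revenue-ordered assortments [Talluri and van Ryzin, 2004].

**Lemma 1.** *For every instance and every $2\le k\le K$, we have $\mu_{\mathbf v}(r_k)\ne r_k$, and $k_{\mathbf v}\ge k$ if and only if $\mu_{\mathbf v}(r_k)<r_k$. If the instance is slack, then $S_{\mathbf v}=[k_{\mathbf v}]=\{i:r_i>\theta_{\mathbf v}\}$ and $\mu_{\mathbf v}(\theta_{\mathbf v})=\theta_{\mathbf v}$.*

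*Proof.* The function $\mu_{\mathbf v}(t)-t$ is strictly decreasing and has a root $\theta'>0$. For every set $S$,

$$(1+v(S))(R(S,\mathbf v)-\theta')=\sum_{i\in S}(r_i-\theta')v_i-\theta'.$$

Thus $R(S,\mathbf v)\le\theta'$, with equality exactly when $\{i:r_i>\theta'\}\subseteq S\subseteq\{i:r_i\ge\theta'\}$.

If $r_K\le\theta'$ or $K=N$, the set $\{i:r_i>\theta'\}$ is feasible, so it equals $S_{\mathbf v}$. An item of reward $\theta'$ could be added to it without changing the revenue, so uniqueness excludes such items. In the remaining case $r_K>\theta'$. Any assortment with fewer than $K$ items is then improved by adding an item of $[K]$, so the instance is full.

In both cases, for $k\le K$, we have $r_k\neq\theta'$, and $k_{\mathbf v}\ge k$ exactly when $r_k>\theta'$. □

We now define the rate. For a level $0<t<r_1$, let $p_i=1-t/r_i$ if $r_i>t$, and $p_i=0$ otherwise. Put $q_i=p_iv_i$ and

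$$\Psi_t(\lambda)=\lambda t-\sum_iq_i(e^{\lambda r_i}-1),\qquad I(t)=\max_{\lambda\in\mathbb R}\Psi_t(\lambda).$$

The function $\Psi_t$ is strictly concave, and its maximizer $\lambda^*$ has the sign of $\Psi_t'(0)=t-\mu_{\mathbf v}(t)$. At $t=0$ and $t=r_1$ the sign of $t-\mu_{\mathbf v}(t)$ is known without sampling, and we set $I(t)=\infty$. The rate of the instance is

$$\Gamma(\mathbf v)=\min\Big\{\frac1{20},\,I(r_2),\dots,I(r_K)\Big\}.$$

It is positive by Lemma 1.

### 4.1 A Size-First Algorithm

The first subroutine decides whether $\mu_{\mathbf v}(t)<t$. We call it only at $t\in\{r_2,\dots,r_K\}$, so fewer than $K$ items have $p_i>0$ and every offer is feasible. An empty offer counts as a no-purchase.

---

**Algorithm 1** Level-TEST$(t,m)$

1. If $t=0$, return NO. If $t=r_1$, return YES. Otherwise set $c\leftarrow0$.
2. Offer an assortment that contains $c$ (if $c\ne0$) and contains each other item $i$ independently with probability $p_i$.
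3. Set $c$ to the buyer's choice.
4. If the revenue collected in this call is at least $mt$, return NO.
5. If $m$ no-purchases have occurred in this call, return YES. Otherwise go to step 2.

---

The second subroutine locates $k_{\mathbf v}$ while tolerating some wrong answers.

---

**Algorithm 2** Size-EST$(T)$

1. Set $L=\lceil\log_{2.8}K\rceil$ and $m=\lfloor T/(32L)\rfloor$. Start with density $1$ on the interval $[1,K]$.
2. Repeat $8L$ times:
   - Let $z\in(1,K)$ be the median of the density, and call Level-TEST$(r_{\lfloor z\rfloor+1},m)$.
   - On YES, divide the density to the left of $z$ by $3$. On NO, divide the density to the right of $z$ by $3$.
3. Let $z_+$ be the $(L+1)$-th smallest query point answered NO, counting multiplicity. If there are at most $L$ such answers, let $z_+=K$.
4. Return $\hat k=\lfloor z_+\rfloor$.

---

The complete algorithm takes any consistent algorithm $\mathcal B$ as a fallback for full instances.

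---

**Algorithm 3** FB-MNL-SIZE$(T,\mathcal B)$

1. Obtain $\hat k\leftarrow$ Size-EST$(T)$.
2. If $\hat k<K$ or $K=N$, return $[\hat k]$.
3. Otherwise run $\mathcal B$ with budget $\lfloor T/2\rfloor$ and return its answer.

---

**Theorem 1.** *For every instance and every budget $T$, Size-EST makes at most $T/2$ offers and satisfies*

$$\mathbb P[\hat k\ne k_{\mathbf v}]\le22K^3\exp\Big(-\frac{T\,\Gamma(\mathbf v)}{1408}\Big).$$

*On a slack instance, the same bound holds for the misidentification probability of FB-MNL-SIZE. On a full instance, it holds after adding the error probability of $\mathcal B$ with budget $\lfloor T/2\rfloor$.*

*Proof.* The last two claims follow from the first and Lemma 1. For the first, we begin with a lemma on exponentially tilted preferences, which we use again for the lower bound.

**Lemma 2.** *Fix $0<t<r_1$. Let $\lambda\neq0$ lie between $0$ and $\lambda^*$ (possibly $\lambda=\lambda^*$), and suppose $\gamma:=\Psi_t(\lambda)\le1/20$. Put $u_i=v_ie^{\lambda r_i}$ if $r_i>t$, and $u_i=v_i$ otherwise. Then:*

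*(a) $\sum_ip_i\,d(u_i,v_i)\le\gamma$ and $g(\lambda t)\le\gamma$;*

*(b) $|\lambda t|\le\frac12\ln2$ and $(\lambda t)^2\le2.27\gamma$;*

*(c) $(u_i-v_i)^2\le20\gamma$ for every $i$, and $\sum_ip_i(u_i-v_i)^2\le4\gamma$.*

*Proof.* (a) Let $x=\sum_ip_ir_iu_i=t-\Psi_t'(\lambda)$. For $r_i>t$ we have $d(u_i,v_i)=u_i\,g(\lambda r_i)$. Summing with weights $p_i$ gives

$$\gamma=\lambda(t-x)+\sum_ip_i\,d(u_i,v_i).$$

The first term is $\lambda\Psi_t'(\lambda)\ge0$, which proves the first inequality.

Since $g$ is convex with $g(0)=0$, we have $g(\lambda r_i)\ge(r_i/t)\,g(\lambda t)$ for $r_i>t$. Therefore

$$\gamma\ge\Big(1-\frac xt\Big)\lambda t+\frac xt\,g(\lambda t).$$

If $\lambda<0$, then $x\ge t$ and the first term is nonnegative. If $\lambda>0$, then $x\le t$ and $\lambda t\ge g(\lambda t)$. In both cases $\gamma\ge g(\lambda t)$.

(b) We have $g(\pm\frac12\ln2)>0.053$, so (a) gives $|\lambda t|\le\frac12\ln2$. On this range, $g(z)\ge z^2/2-z^3/6\ge z^2/2.27$.

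(c) Let $\delta=|u_i-v_i|$. If $t<r_i\le2t$, then $|\lambda r_i|\le\ln2$. Since $|e^z-1|\le|z|/\ln2$ for $|z|\le\ln 2$, part (b) gives $\delta^2\le(2\lambda t/\ln2)^2\le20\gamma$.

If $r_i>2t$, then $p_i>1/2$, so $d(u_i,v_i)\le2\gamma$. By (1), $\delta^2\le4\gamma(1+\delta)$. This forces $\delta\le1$, and hence $\delta^2\le8\gamma$.

In particular $u_i\le2$ for all $i$. The last claim now follows from (1) and (a). □

#### Correctness and Probability of Level-TEST

Divide the run into *epochs*, each ending with a no-purchase. The epochs are independent and identically distributed. Let $X_i$ be the number of sales of item $i$ in one epoch. In the next lemma, item indices range over the items with $p_i>0$.

**Lemma 3.** *We have $\mathbb EX_i=q_i$. Moreover, for real numbers $w_i$, put $\sigma=\sum_iq_i|w_i|$ and $\beta=\max_iv_i|w_i|+2\sigma$. If $\beta<1$, then*

$$\mathbb E\prod_i(1+w_i)^{X_i}\le\exp\Big(\sum_iq_iw_i+\frac{\sum_iq_iv_iw_i^2+2\sigma^2}{1-\beta}\Big).$$

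*Proof.* Put $q_0=1$. Let $Z$ be a random set that contains $0$ and contains each item $i$ independently with probability $p_i$. The successive choices form a finite irreducible Markov chain with kernel

$$M(c,j)=\mathbb E\Big[\frac{v_j\mathbf 1\{j\in Z\}}{v(Z)}\;\Big|\;c\in Z\Big].$$

The quantity $q_cM(c,j)=v_cv_j\,\mathbb E[\mathbf 1\{c,j\in Z\}/v(Z)]$ is symmetric in $c$ and $j$. Hence $q$ is an invariant measure, and the expected number of visits to $i$ between visits to $0$ is $q_i/q_0=q_i$.

For distinct items $c$ and $j$, conditioning on $j\in Z$ can only increase $v(Z)$. Therefore

$$M(c,j)=q_j\,\mathbb E[1/v(Z)\mid c,j\in Z]\le q_jM(c,0).$$

After a sale, the rest of the epoch contains exactly one transition to $0$. Summing the last inequality along the trajectory shows that it contains, in expectation, at most $q_j$ transitions into $j$ from other items.

We also have $M(j,j)\le v_j/(1+v_j)$, so a sale of $j$ is followed by at most $v_j\le1$ consecutive repeats in expectation. Let $G(c,j)$ be the expected number of later sales of $j$ in the epoch after a sale of $c$. The two observations give

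$$G(c,j)\le v_c\mathbf 1\{j=c\}+2q_j,\qquad\text{so}\qquad\sum_jG(c,j)|w_j|\le v_c|w_c|+2\sigma\le\beta.$$

Now expand $\prod_i(1+w_i)^{X_i}$ as a sum over subsets of the sales in the epoch. By the Markov property, the subsets of size $n\ge1$ contribute in expectation

$$\sum_{i_1,\dots,i_n}q_{i_1}w_{i_1}\,G(i_1,i_2)w_{i_2}\cdots G(i_{n-1},i_n)w_{i_n}.$$

For $n=1$ this is $\sum_iq_iw_i$. For $n\ge2$, even with every $w_i$ replaced by $|w_i|$, it is at most $\beta^{n-2}\big(\sum_iq_iv_iw_i^2+2\sigma^2\big)$. The series therefore converges absolutely. Summing it and using $1+y\le e^y$ proves the lemma. □

In particular, item $i$ earns expected revenue $r_iq_i=(r_i-t)_+v_i$ per epoch, which is the positive part of its advantage score at level $t$. The total revenue $Y=\sum_ir_iX_i$ of an epoch has mean $\mu_{\mathbf v}(t)$.

**Lemma 4.** *For $t\in\{r_2,\dots,r_K\}$, Level-TEST$(t,m)$ makes at most $2m$ offers. It answers the question "is $\mu_{\mathbf v}(t)<t$?" wrongly with probability at most $e^{-m\gamma/44}$, where $\gamma=\min\{I(t),1/20\}$.*

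*Proof.* We may assume $0<t<r_1$. Every sale earns more than $t$, so the test sees at most $m$ sales and at most $m$ no-purchases.

Choose $\lambda$ between $0$ and $\lambda^*$ with $\Psi_t(\lambda)=\gamma$, and let $\mathbf u$ be as in Lemma 2. For the items with $p_i>0$, the numbers $y_i=e^{\lambda r_i}-1$ have a common sign and satisfy $v_iy_i=u_i-v_i$. Put $s=\sum_iq_iy_i=\lambda t-\gamma$. Lemma 2 gives

$$s^2\le\big(\sqrt{2.27}+\sqrt{1/20}\big)^2\gamma\le3\gamma,\qquad\sum_iq_iv_iy_i^2\le4\gamma,\qquad v_i|y_i|\le1.$$

Apply Lemma 3 with $w_i=\kappa y_i$ and $\kappa=1/24$. Then $\sigma=\kappa|s|$ and $\beta\le2\kappa=1/12$. Since $e^{\kappa\lambda r_i}=(1+y_i)^\kappa\le1+\kappa y_i$, we obtain

$$\mathbb E\,e^{\kappa\lambda(Y-t)}\le\exp\Big(-\kappa\gamma+\frac{12}{11}\cdot10\kappa^2\gamma\Big)=e^{-\gamma/44}.$$

Imagine that all $m$ epochs are completed, with revenues $Y_1,\dots,Y_m$. Revenue only accumulates, so the test returns YES exactly when $\sum_jY_j<mt$. As $\lambda$ has the sign of $t-\mu_{\mathbf v}(t)$, a wrong answer implies $\lambda\sum_j(Y_j-t)\ge0$. Markov's inequality completes the proof. □

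#### Correctness and Probability of Size-EST

The search makes at most $8L\cdot2m\le T/2$ offers. By Lemma 1, the correct answer at a query point $z$ is YES exactly when $k_{\mathbf v}>z$.

Suppose that at most $L$ answers are wrong. Let $z_-$ be the $(L+1)$-th largest query point answered YES, or $1$ if there are at most $L$ such answers. Any $L+1$ answers include a correct one, so $z_-\le k_{\mathbf v}\le z_+$.

At every point of $(z_-,z_+)$, the density has been divided by $3$ at most $2L$ times. Each query multiplies the total mass by $2/3$. Hence

$$z_+-z_-\le9^L(K-1)(2/3)^{8L}\le(K-1)\,2.8^{-L}<1,$$

which gives $\lfloor z_+\rfloor=k_{\mathbf v}$.

Given the past, each answer is wrong with probability at most $e^{-m\Gamma/44}$, where $\Gamma=\Gamma(\mathbf v)$. Using $Lm\ge T/32-L$ and $\Gamma\le1/20$, the probability of at least $L$ wrong answers is at most

$$\binom{8L}{L}e^{-Lm\Gamma/44}\le\big(8e^{1+1/880}\big)^Le^{-T\Gamma/1408}.$$

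Finally, $8e^{1+1/880}<2.8^3$ and $2.8^{3L}\le(2.8K)^3<22K^3$. This proves Theorem 1. □

**Remarks.** *The rate in terms of gaps.* Consider a slack instance, and let $\Delta=\min_i|r_i-\theta_{\mathbf v}|$ and $W=1+v(S_{\mathbf v})$. The decreasing function $\mu_{\mathbf v}(t)-t$ has slope $-W$ within distance $\Delta$ of its root $\theta_{\mathbf v}$. Thus $|\mu_{\mathbf v}(t)-t|\ge W\Delta$ whenever $t$ is a reward. The inequality $e^{\lambda r_i}-1\le r_i(e^\lambda-1)$ gives $I(t)\ge d(t,\mu_{\mathbf v}(t))$, and (1) then yields

$$\Gamma(\mathbf v)\ge\min\{1/20,\;W^2\Delta^2/4\}.$$

The exponent stated in [Fang, 2022] is $O(\Delta^2/(K^2\log N))$. It also depends on the top-$K$ gaps, which play no role here. When $\theta_{\mathbf v}$ is close to a reward, expanding $\Psi_t$ to second order gives the approximation

$$\Gamma(\mathbf v)\approx\frac{W^2\Delta^2}{2\sum_{i\in S_{\mathbf v}}r_i\eta_i}.$$

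*Smaller offers.* Suppose that at most $D\le K$ items may be offered during exploration. Split the items with $p_i>0$ into $h\le\lceil K/D\rceil$ groups of size at most $D$, and replace each epoch by one epoch on each group. The product of the groups' bounds in Lemma 3 is at most the bound for all items together. Hence Lemma 4 holds with $(h+1)m$ offers in place of $2m$, and the exponent is $\Omega(\Gamma D/K)$. In particular, singletons achieve $\Omega(\Delta^2/K)$ on slack instances.

## 5 Discussion on Lower Bounds

We use the standard change-of-measure inequality [Kaufmann *et al.*, 2016; Degenne, 2023]. If $\mathbf u,\mathbf v$ are instances with $S_{\mathbf u}\ne S_{\mathbf v}$, and $N_S$ counts the offers of $S$, then

$$(1-e_T(\mathbf u))\ln\frac1{e_T(\mathbf v)}\le\ln2+\sum_S\mathbb E_{\mathbf u}[N_S]\,\mathrm{KL}(P_S^{\mathbf u}\|P_S^{\mathbf v}).\tag{2}$$

The inequality $\ln y\le y-1$ also gives

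$$\mathrm{KL}(P_S^{\mathbf u}\|P_S^{\mathbf v})=\frac{\sum_{i\in S}u_i\ln(u_i/v_i)}{1+u(S)}+\ln\frac{1+v(S)}{1+u(S)}\le\frac{\sum_{i\in S}d(u_i,v_i)}{1+u(S)}.\tag{3}$$

**Lemma 5.** *Let $\mathbf u\in(0,1)^N$ satisfy $\mu_{\mathbf u}(r_k)=r_k$ for some $2\le k\le K$. If $\mathcal A$ is consistent and offers only assortments from a family $\mathcal S$, then every instance $\mathbf v$ satisfies*

$$\mathcal E(\mathcal A,\mathbf v)\le\max_{S\in\mathcal S}\mathrm{KL}(P_S^{\mathbf u}\|P_S^{\mathbf v}).$$

*Proof.* The hypothesis forces $r_k<r_1$, so a small change in $u_1$ can give $\mu_{\mathbf u}(r_k)-r_k$ either sign. Distinct assortments with positive revenue have distinct rational revenue functions, so the vectors with a unique optimum are dense. By Lemma 1, there are therefore instances $\mathbf u'$ arbitrarily close to $\mathbf u$ with $k_{\mathbf u'}\ne k_{\mathbf v}$. Apply (2) to $\mathbf u'$, let $T\to\infty$, and then let $\mathbf u'\to\mathbf u$. □

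**Theorem 2.** *Let $\mathbf v$ be an instance and let $\xi=1-\max_iv_i$. If $\Gamma(\mathbf v)<\xi^2/20$, then every consistent algorithm $\mathcal A$ satisfies*

$$\mathcal E(\mathcal A,\mathbf v)\le7\,\Gamma(\mathbf v).$$

*Proof.* We construct one alternative that is hard to distinguish from $\mathbf v$ whatever is offered. Since $\Gamma<1/20$, we have $\Gamma=I(t)$ for some $t\in\{r_2,\dots,r_K\}$. Take $\mathbf u$ from Lemma 2 with $\lambda=\lambda^*$. The equation $\Psi_t'(\lambda)=0$ says that $\mu_{\mathbf u}(t)=t$. Part (c) gives $|u_i-v_i|<\xi$, so $\mathbf u\in(0,1)^N$.

Fix any $S$ and consider the right side of (3). Items with $r_i\le t$ contribute nothing. Items with $r_i>2t$ have $p_i>1/2$, so by Lemma 2(a) they contribute at most $2\Gamma$ in total.

An item with $t<r_i\le2t$ has $d(u_i,v_i)=u_i\,g(\lambda r_i)\le u_i\,g(2\lambda t)$. After division by $1+u(S)$, these items contribute at most $g(2\lambda t)$ in total. With $z=\lambda t$, inequality (1) and Lemma 2(a,b) give

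$$g(2z)=2g(z)+(1-e^{-z})^2\le(2+2\sqrt2)\,g(z)\le5\Gamma.$$

Thus $\mathrm{KL}(P_S^{\mathbf u}\|P_S^{\mathbf v})\le7\Gamma$ for every $S$, and Lemma 5 applies. □

**Corollary 1.** *FB-MNL-SIZE is consistent. For every slack instance $\mathbf v$ and every consistent algorithm $\mathcal A$,*

$$\mathcal E(\text{FB-MNL-SIZE},\mathbf v)\ge10^{-4}\min\Big\{\mathcal E(\mathcal A,\mathbf v),\ \frac{(1-\max_iv_i)^2}{3}\Big\}.$$

*On every full instance, the same inequality holds with $\mathcal A=\mathcal B$.*

*Proof.* Theorem 2 implies that the minimum is at most $7\Gamma(\mathbf v)$. By Theorem 1, the exponent is at least $\Gamma(\mathbf v)/1408$ on a slack instance, and at least $\min\{\Gamma(\mathbf v)/1408,\ \mathcal E(\mathcal B,\mathbf v)/2\}$ on a full one. Since $7\cdot1408<10^4$, both inequalities follow. Consistency follows from Theorem 1 and the consistency of $\mathcal B$. □

Subject to the cap, any consistent algorithm can therefore be made optimal on slack instances while losing only a constant factor on the others. If all preferences are at most $1/2$, the cap matters only when the competing exponent exceeds $1/12$.

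We next show that the two usual kinds of offer cannot give this guarantee. Part (a) also shows that the factor $D/K$ in the remarks of Section 4 is tight.

**Theorem 3.** *Let $K\ge3$. For each statement below, there are rewards and a slack instance with $\max_iv_i\le1/2$ and $\Gamma(\mathbf v)=1/20$ on which it holds.*

*(a) Every consistent algorithm that offers at most $D$ items at a time has exponent at most $D/(6(K-1))$.*

*(b) Every consistent algorithm that offers only revenue-ordered assortments $\{i:r_i\ge x\}$ has exponent at most $1/(K-1)$.*

*Proof.* Let $n=K-1$. Give every item preference $\nu$, where $\nu=1/n$ in (a) and $\nu=1/2$ in (b). Let $r_1=\dots=r_n=1$, let $r_K=t:=n\nu/(2+n\nu)$, and let all other rewards be $0$.

Then $t\ge1/3$ and $\mu_{\mathbf v}(t)=2t$. Hence $S_{\mathbf v}=[n]$ and $I(t)=d(t,2t)=(1-\ln2)t>1/20$. The vector $\mathbf u=\mathbf v/2$ satisfies the hypothesis of Lemma 5.

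In (a), inequality (3) bounds each divergence by $D\,d(\nu/2,\nu)\le D/(6n)$. In (b), each nonempty offer contains $[n]$, so $V:=v(S)\ge n/2$ and

$$\mathrm{KL}(P_S^{\mathbf u}\|P_S^{\mathbf v})=\frac{2\ln2}{2+V}+\ln\frac{1+V}{2+V}\le\frac{2\ln2-1}{2+V}\le\frac1n.\qquad□$$

Finally, no algorithm can extend the first inequality of Corollary 1 to full instances, or replace its cap by a universal constant.

**Theorem 4.** *In each setting below there are rewards with the following property. For every consistent $\mathcal A$, there are an instance $\mathbf v$ and a consistent $\mathcal A'$ such that $\mathcal E(\mathcal A',\mathbf v)$ is at least a universal positive constant, and:*

*(a) if $K<N$, then $\mathbf v$ is full, $\max_iv_i\le1/2$, and $\mathcal E(\mathcal A,\mathbf v)\le4/N$;*

*(b) if $K\ge4$, then $\mathbf v$ is slack, $\max_iv_i=1$, and $\mathcal E(\mathcal A,\mathbf v)\le2/(K-2)$.*

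*Proof.* Let $\mathbf u$ be an instance. Suppose that, for $j\in J$, the instance $\mathbf v^j$ has a different optimum from $\mathbf u$ and differs from it only in coordinate $j$, by a factor in $[1/4,4]$. Then $d(u_j,v^j_j)\le2u_j$, so (3) gives $\sum_j\mathrm{KL}(P_S^{\mathbf u}\|P_S^{\mathbf v^j})\le2$ for every $S$. Summing (2) over $j$ shows that some $\mathbf v=\mathbf v^j$ has $\mathcal E(\mathcal A,\mathbf v)\le2/|J|$.

(a) Let all rewards be $1$, so the optimum consists of the $K$ largest preferences.

- If $K\le N/2$, let $\mathbf u$ have $K-1$ entries $1/2$, one entry $1/4$, and the rest $1/8$. Each $\mathbf v^j$ raises one entry from $1/8$ to $1/2$.
- If $K>N/2$, let $\mathbf u$ have $K$ entries $1/2$, one entry $1/4$, and the rest $1/8$. Each $\mathbf v^j$ lowers one entry from $1/2$ to $1/8$.

In both cases $|J|\ge N/2$, and the preferences inside $S_{\mathbf v}$ exceed those outside by at least $1/8$.

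The algorithm $\mathcal A'$ spends half its budget offering all singletons equally often and forms the empirical top-$K$ set $S$. If $S=S_{\mathbf v}$, it returns $S$. Otherwise it picks $i\in S_{\mathbf v}\setminus S$ and $i'\in S\setminus S_{\mathbf v}$, and offers each alone $\lfloor T/4\rfloor$ times. It returns $S$ if $i'$ sells more often in these offers, and $S_{\mathbf v}$ otherwise. This algorithm is consistent, and Hoeffding's inequality gives it a constant exponent at $\mathbf v$.

(b) Let $n=K-2$ and $r_1=\dots=r_n=1$. Let $r_{n+1}=t$, where $t/(1-t)=n-1/4$, and let all other rewards be $0$. By Lemma 1, the optimum is $[n]$ if the first $n$ preferences sum to more than $n-1/4$, and $[n+1]$ if they sum to less. Let $\mathbf u=(1,\dots,1)$, and let $\mathbf v^j$ halve coordinate $j\in[n]$.

The algorithm $\mathcal A'$ spends half its budget on $\{j\}$. It returns $[n+1]$ if the sales frequency is at most $2/5$, and otherwise runs a consistent algorithm. If $v_j<3/4$, then $[n+1]$ is optimal, because no preference exceeds $1$. If $v_j\ge3/4$, the sale probability is at least $3/7>2/5$. Thus $\mathcal A'$ is consistent. At $\mathbf v^j$ the sale probability is $1/3<2/5$, which gives a constant exponent. □

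## 6 Conclusions

The positivity phase of fixed-budget exploration in MNL-bandits can be run before the top-$K$ phase. With randomized offers, its exponent is within a universal constant of the best possible on each instance, up to the cap in Corollary 1. For slack instances this gives matching upper and lower bounds on the exponent of the whole identification problem.

We have not optimized the constant $10^{-4}$, and its best value is open. Our finite-budget bound also has a prefactor $K^3$, and we do not know the smallest possible prefactor. Finally, the sampler relies on a reversibility property of MNL choices, and it would be interesting to find a counterpart for nested logit models.

## References

[Agrawal *et al.*, 2019] S. Agrawal, V. Avadhanula, V. Goyal, and A. Zeevi. MNL-bandit: A dynamic learning approach to assortment selection. *Operations Research*, 67(5), 2019.

[Ahmadnejadsaein *et al.*, 2026] M. Ahmadnejadsaein, A. Bennouna, and O. El Housni. The value of experiments in assortment optimization. arXiv:2610.40557, 2026.

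[Andrieu *et al.*, 2010] C. Andrieu, A. Doucet, and R. Holenstein. Particle Markov chain Monte Carlo methods. *Journal of the Royal Statistical Society B*, 72(3), 2010.

[Balagopalan *et al.*, 2026] K. Balagopalan, Y. Li, Y. Zhao, T. Nguyen, A. Daitche, H. Nassif, and K.-S. Jun. Fixed budget is no harder than fixed confidence in best-arm identification up to logarithmic factors. In *ICML*, 2026.

[Carpentier and Locatelli, 2016] A. Carpentier and A. Locatelli. Tight (lower) bounds for the fixed budget best arm identification bandit problem. In *COLT*, 2016.

[Chen *et al.*, 2018] X. Chen, Y. Wang, and Y. Zhou. An optimal policy for dynamic assortment planning under uncapacitated multinomial logit models. arXiv:1805.04785, 2018.

[Cheshire *et al.*, 2021] J. Cheshire, P. Ménard, and A. Carpentier. Problem dependent view on structured thresholding bandit problems. In *ICML*, 2021.

[Degenne, 2023] R. Degenne. On the existence of a complexity in fixed budget bandit identification. In *COLT*, 2023.

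[Fang, 2022] B. Fang. Fixed-budget pure exploration in multinomial logit bandits. In *IJCAI*, 2022.

[Goldberger, 2026] M. Goldberger. Fundamental limitations of fixed-budget best-arm identification. arXiv:2607.11635, 2026.

[Horstein, 1963] M. Horstein. Sequential transmission using noiseless feedback. *IEEE Transactions on Information Theory*, 9(3), 1963.

[Karpov and Zhang, 2020] N. Karpov and Q. Zhang. Instance-sensitive algorithms for pure exploration in multinomial logit bandit. arXiv:2012.01499, 2020.

[Kaufmann *et al.*, 2016] E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 17, 2016.

[Lee and Oh, 2026] J. Lee and M. Oh. Optimal design for multinomial logit model with applications to best assortment identification. In *ICML*, 2026.

[Locatelli *et al.*, 2016] A. Locatelli, M. Gutzeit, and A. Carpentier. An optimal algorithm for the thresholding bandit problem. In *ICML*, 2016.

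[Rivest *et al.*, 1980] R. L. Rivest, A. R. Meyer, D. J. Kleitman, K. Winklmann, and J. Spencer. Coping with errors in binary search procedures. *Journal of Computer and System Sciences*, 20(3), 1980.

[Rusmevichientong *et al.*, 2010] P. Rusmevichientong, Z.-J. M. Shen, and D. B. Shmoys. Dynamic assortment optimization with a multinomial logit choice model and capacity constraint. *Operations Research*, 58(6), 2010.

[Talluri and van Ryzin, 2004] K. Talluri and G. van Ryzin. Revenue management under a general discrete choice model of consumer behavior. *Management Science*, 50(1), 2004.

[Tanner and Wong, 1987] M. A. Tanner and W. H. Wong. The calculation of posterior distributions by data augmentation. *Journal of the American Statistical Association*, 82(398), 1987.

[Yang, 2021] J. Yang. Fully gap-dependent bounds for multinomial logit bandit. In *AISTATS*, 2021.
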